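\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\NE}{\mathcal{NE}}
\newcommand{\Data}{\mathcal{D}}
\newcommand{\Nh}{\mathcal{N}}
\newcommand{\Feat}{\mathcal{F}}
\newcommand{\Test}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\ph}{\widehat{\phi}}
\newcommand{\sh}{\widehat{s}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\conv}{conv}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{From Behavior to Sparse Influence Networks: The Price of Unknown
Equilibrium Selection under Logistic Payoff Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of a linear influence game can be learned from equilibrium
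behavior when nothing is known about how equilibria are selected. Each
observation is a pure-strategy Nash equilibrium (PSNE) of the game after every
payoff has received an independent, unobserved logistic shock. An adversary who
sees all the shocks picks the equilibria. Let $M$ be the expected number of PSNE,
given that one exists. For games with $n$ players, in- and out-degree at most $k$
and bounded parameters, we show that the adversary can hide only $O(\log M)$
players. From $O(\log n)$ samples and in time $O(n^k\log n)$, we estimate for every
other player how its action changes the probability that a joint action is an
equilibrium. If the nonzero weights are bounded away from zero, we also recover the
exact directed parent sets, and estimate the payoffs, of all but $O(\log M)$ of the
players that have at least three parents and a tree-like neighborhood. The
constants depend on the degree, the parameter bounds and the accuracy. For
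suitable fixed bounds, $\Omega(\log M)$ errors are unavoidable even with unlimited
data. On random regular networks of degree at least three, all but
$O(\sqrt{n\log n})$ players are recovered, and all but $O(\log n)$ when the
influences are positive.
\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

Graphical games \cite{kearns01} describe populations in which each agent reacts
strategically to a few others. Once such a game is known, one can ask which
outcomes are stable, which agents are most influential, and what an intervention
would do \cite{irfan14}. In applications, however, the record usually contains
only the actions that were taken.

Honorio and Ortiz \cite{honorio15} initiated the learning of linear influence games
from such records. Ghoshal and Honorio \cite{ghoshal16}, whose paper is our starting
point, studied whether one $\ell_1$-regularized logistic regression per player
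recovers the set of pure-strategy Nash equilibria (PSNE) from
$\mathrm{poly}(k)\log n$ samples, for $n$ players of in-degree at most $k$. Related
observation models and larger action sets are treated in
\cite{honorio16,ghoshal17,ghoshal18}. This line of work has two limitations. First,
it gives up on the network, because many networks have the same PSNE set. Second,
it restricts how equilibria are chosen. In \cite{honorio15,ghoshal16} they are chosen
uniformly, and in \cite{ghoshal17} every equilibrium must be more likely than every
other joint action.

Econometrics uses a different model, in which payoffs vary from one play to the
next through shocks that the players see and the analyst does not
\cite{bresnahan91}. The rule that selects among equilibria is then often left
unrestricted. This makes the model incomplete, and in general the payoffs are only
partially identified \cite{tamer03,ciliberto09,depaula13}. The identified set can be
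characterized by inequalities indexed by sets of joint actions
\cite{beresteanu11,galichon11}, and there are methods of inference based on them
\cite{epstein16,kaido24}. Point identification has been obtained from observed
covariates with large support \cite{tamer03}, and in the many-player limit of
aggregate games \cite{menzel16}. We know of no result that recovers an unknown
network in this model with unrestricted selection and no covariates.

We give such a result. In our setting the shocks are independent and logistic, the
in- and out-degrees are at most $k$, and the total influence entering or leaving
each player is at most $\lambda$. Plays without a PSNE are discarded. The loss from
unknown selection turns out to be governed by one number, the expected number $M$ of
PSNE given that one exists.
\begin{itemize}
\item On every such network, $O(\log n)$ samples determine, for all but $O(\log M)$
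players, the factor by which that player's action changes the probability that a
joint action is an equilibrium (Theorem~\ref{thm:odds}).
\item Suppose also that nonzero weights have magnitude at least $\beta$. Call a
player \emph{regular} if it has at least three parents and its neighborhood of
radius three is a tree. From $C\log n$ samples we recover the exact parent set, and
the payoff to accuracy $\varepsilon$, of all but $C\log M$ regular players. Here $C$
is polynomial in $k$, $1/\beta$, $1/\varepsilon$ and $e^\lambda$
(Theorem~\ref{thm:network}).
\item The order $\log M$ is optimal for suitable fixed $k,\lambda,\beta$, even when all
players are regular and the data are unlimited (Theorem~\ref{thm:lower}).
\item On random regular networks, $\log M=O(\sqrt{n\log n})$ for bounded weights of any
signs, and $\log M=O(\log n)$ for positive weights (Theorem~\ref{thm:random}). Almost
the whole directed network is therefore learnable at every fixed interaction
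strength.
\end{itemize}
The algorithm does not know $M$ and never computes an equilibrium. For fixed
parameters it runs in time $O(n^k\log n)$. The guarantees are informative only when
$\log M$ is small compared with $n$, which fails, for instance, for $n/2$ disjoint pairs
of players who imitate each other. Our observation model differs from that of
\cite{ghoshal16}, and we make no claim about theirs.

The proof starts from a reinterpretation of the loss used in
\cite{honorio15,ghoshal16}. Summed over players, the logistic loss of a joint action
is minus the logarithm of the probability that it is an equilibrium. That
probability bounds the frequency of the joint action under any selection rule. The
bound is familiar in econometrics \cite{ciliberto09}, and Koh \cite{koh22} exploits
its logistic form. We use it to dominate the data by $M$ times a Markov random field,
and we show that such a change of measure can mislead only $O(\log M)$ sparse
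regressions.

This step is in the spirit of the principle that a small entropy deficit leaves most
coordinates hard to predict from a few others \cite{meir19}. It uses Besag's device
of conditioning outside an independent set \cite{besag74}. Learning a Markov random
field from its own samples by nodewise regression is well understood
\cite{ravikumar10,klivans17,wu19}, and our passage from prediction error to
coordinate differences adapts an idea of \cite{klivans17,wu19}. Our samples, however,
need not come from a Markov random field, and need not be independent.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} defines the
problem. Section~\ref{sec:results} contains the method, its guarantees and the lower
bound. Section~\ref{sec:random} treats random networks, and
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graphical Games}
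There are $n\ge2$ players, and a joint action is a vector $x\in\{-1,+1\}^n$. In a
graphical game, the payoff of player $i$ depends only on $x_i$ and on the actions of
a set $\Nh(i)$ of \emph{parents}. We draw an arc from each parent to its \emph{child}
$i$. Directed cycles are allowed. A joint action is a PSNE if no player gains by
changing only its own action.

The \emph{family} of $i$ is $F_i=\{i\}\cup\Nh(i)$, and $i$ is its \emph{head}. The
\emph{blanket} $B(i)$ consists of the players other than $i$ that share a family with
$i$. Thus $j\in B(i)$ if and only if $i\in B(j)$. Distances and trees refer to the
undirected multigraph obtained by forgetting directions, in which two opposite arcs
form a cycle.

For a function $f$ of joint actions, let $x^{j,\pm}$ be $x$ with coordinate $j$ set to
$\pm1$, and put
\[
\partial_jf(x)=\tfrac12\big(f(x^{j,+})-f(x^{j,-})\big),\qquad
A_jf(x)=\tfrac12\big(f(x^{j,+})+f(x^{j,-})\big),\qquad A_U=\prod_{j\in U}A_j .
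\]
Then $f=A_jf+x_j\partial_jf$ and $(\partial_jf)^2\le A_j(f^2)$. If $f\ge0$, then
$|\partial_jf|\le A_jf$. Logarithms are natural.

\subsection{Linear Influence Games}
A linear influence game \cite{irfan14} is given by a matrix $W=(w_{ij})$ with zero
diagonal and a vector $b$ of thresholds. Player $i$ receives $x_ih_i(x)$, where
\[
h_i(x)=\sum_j w_{ij}x_j-b_i,\qquad \Nh(i)=\{j:w_{ij}\ne0\}.
\]
We write $w_i$ for the $i$-th row of $W$. A shock $\xi\in\mathbb{R}^n$ changes the payoff
to $x_i(h_i(x)+\xi_i)$, and the PSNE set becomes
\begin{equation}
\NE(\xi)=\{x:\ x_i(h_i(x)+\xi_i)\ge0\text{ for all }i\}.
\label{eq:ne}
\end{equation}

\section{Problem Formulation}
\label{sec:problem}

The coordinates of $\xi$ are independent, with $\Pr\{\xi_i\le t\}=1/(1+e^{-2t})$. The
scale only fixes the unit of payoff. The probability that $x$ is an equilibrium is
\begin{equation}
Q(x)=\Pr\{x\in\NE(\xi)\}=\prod_{i=1}^n\frac{1}{1+e^{-2x_ih_i(x)}}=e^{H(x)},\qquad
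H=\sum_{i=1}^n\big(x_ih_i-\log 2\cosh h_i\big).
\label{eq:Q}
\end{equation}
Define
\[
Z=\sum_xQ(x)=\E|\NE(\xi)|,\qquad \alpha=\Pr\{\NE(\xi)\neq\emptyset\},\qquad M=Z/\alpha .
\]
We call $M\ge1$ the \emph{multiplicity} of the game. If all weights are nonnegative,
then $\alpha=1$ by Tarski's fixed point theorem. If deleting $r$ players destroys all
directed cycles, then their actions almost surely determine the equilibrium, so
$M\le2^r$ (compare \cite{aracena08}).

The data are generated as follows. Shocks $\xi^{(1)},\dots,\xi^{(m)}$ are drawn
independently, each conditioned on the existence of a PSNE. A \emph{selection rule}
then picks $x^{(l)}\in\NE(\xi^{(l)})$ for every $l$. The rule may be randomized, and it
may depend on the game, on the learning algorithm and on all $m$ shocks at once. The
learner sees only $\Data=(x^{(1)},\dots,x^{(m)})$. We write
$\Eh f=\frac1m\sum_lf(x^{(l)})$.

We have two goals. The first is to learn $Q$, which is the counterpart of the PSNE
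set in this model. We do so through the \emph{equilibrium log-odds}
\[
\phi_i(x)=\partial_iH(x)=\frac12\log\frac{Q(x^{i,+})}{Q(x^{i,-})},
\]
which depend only on $x_{B(i)}$. The second goal is to learn the parent sets and the
parameters $(W,b)$ themselves.

\section{Method and Results}
\label{sec:results}

Write $h_c^{(i)}=h_c-w_{ci}x_i$. Applying $\partial_i$ to \eqref{eq:Q} gives
\begin{equation}
\phi_i=h_i+\sum_{c:\,i\in\Nh(c)}w_{ci}\Big(x_c-\frac12\int_{-1}^1
\tanh\big(h_c^{(i)}+s\,w_{ci}\big)\,ds\Big).
\label{eq:phi}
\end{equation}
Parents and children both enter this expression linearly. The direction of influence
is revealed by the nonlinear terms, so we add features that can represent them.

The method takes the bounds $k$ and $\lambda$ of Assumption~\ref{ass:sparse} below and an
accuracy $\eta\in(0,1)$. Put
\[
\Lambda=3\lambda,\qquad \tau=\frac{\eta^2}{16\Lambda^2e^{6\Lambda}},\qquad
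T=\lceil\Lambda/\tau\rceil .
\]

\paragraph{Step 1: regression.}
Let $\Feat_i$ consist of the functions $\pm1$, the functions $\pm x_j$ for $j\ne i$, and the
functions $\tanh(u\cdot x+t)$ of the following kind: $u_i=0$, the vector $u$ has at most
$k-1$ nonzero entries, and $t$ and all entries of $u$ are multiples of $\tau/k$ in
$[-\lambda,\lambda]$. We minimize
\[
\ell_i(g)=\Eh\log\big(1+e^{-2x_ig(x)}\big)=\Eh\,[\log2\cosh g-x_ig]
\]
over the $\ell_1$ ball $\Lambda\conv(\Feat_i)$ with $T$ Frank--Wolfe steps \cite{jaggi13}.
Starting from $g_0=0$, choose $f_t\in\Feat_i$ to maximize $\Eh[(x_i-\tanh g_t)f_t]$, and set
$g_{t+1}=\frac{t}{t+2}g_t+\frac{2\Lambda}{t+2}f_t$. The output $\ph_i=g_T$ depends on at most
$kT$ coordinates.

\paragraph{Step 2: interaction graph.}
Let $\sh_{ij}=\Eh|\partial_j\ph_i|$. Join $i$ and $j$ in an undirected graph $\Gamma$ if
$\min(\sh_{ij},\sh_{ji})>\eta$. Write $\Gamma(i)$ for the neighbors of $i$.

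\paragraph{Step 3: log-odds.}
Let $\psi_i(x)$ be the average of $\ph_i$ over the samples that agree with $x$ on
$\Gamma(i)$, or $0$ if there are none.

\paragraph{Step 4: network and payoffs.}
Fix a player $c$. For each $a\in\Gamma(c)$, form the set $F$ consisting of $c$, $a$ and their
common neighbors in $\Gamma$. Accept $F$ if $|F|\ge4$ and $c$ is the unique maximizer, over
$i\in F$, of the score $\sum_{j\in F\setminus\{i\}}\sh_{ij}$. Unless exactly one set is
accepted, give $c$ zero parameters. If exactly one set $F$ is accepted, put
\[
\widehat\Nh(c)=F\setminus\{c\},\qquad
\widehat w_{cj}=\Eh\,\partial_j\ph_c\ \text{ for } j\in\widehat\Nh(c),
\]
and set the other entries of $\widehat w_c$ to zero. Then pick distinct
$a,j,z\in\widehat\Nh(c)$, and let $\widehat b_c$ minimize
\[
R(b)=\Eh\,A_z\big|\partial_j\ph_a+\partial_a\partial_j\log\cosh(\widehat w_c\cdot x-b)\big|
\]
over the multiples $b$ of $\eta$ in $[-\lambda,\lambda]$.

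\medskip
Since $|\Feat_i|\le2n+n^{k-1}(2k\lambda/\tau+1)^k$, the method uses $O(n^km)$ arithmetic
operations for fixed $k\ge3$, $\lambda$ and $\eta$.

\subsection{Assumptions}

The first assumption is in force throughout.

\begin{assumption}
\label{ass:sparse}
For some $k\ge3$ and $\lambda\ge1$, every player $i$ has at most $k$ parents and at most $k$
children, and satisfies $|b_i|+\sum_j|w_{ij}|\le\lambda$ and $\sum_j|w_{ji}|\le\lambda$.
\end{assumption}

It implies that $|B(i)|\le d:=k^2+k$ and, by \eqref{eq:phi}, that $|\phi_i|\le\Lambda$. The
bound $\lambda$ may be any constant. We do not assume uniqueness of equilibrium, decay of
correlations or incoherence.

The second assumption is needed only for Step 4.

\begin{assumption}
\label{ass:beta}
For some $\beta\in(0,1]$, every nonzero weight satisfies $|w_{ij}|\ge\beta$.
\end{assumption}

A player is \emph{regular} if it has at least three parents and the players within
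distance three of it induce a tree. Some condition of this kind is needed to learn
directions. With two players and one arc, for example, either orientation can produce
any strictly positive distribution on joint actions. We do not require all players to
be regular.

\subsection{Theoretical Guarantees}

We first show that selection can disturb the first-order conditions of only
$O(\log M)$ of the regressions. This is the only probabilistic step. We then show that
the errors do not spread far from these players, and finally we read the network off
the log-odds.

\subsubsection{Selection Affects Few Players}

Let $\mu=Q/Z$. By \eqref{eq:Q}, this probability distribution is a product of factors,
one for each family. Under $\mu$, the conditional mean of $x_i$ given all other
coordinates is $\tanh\phi_i(x)$.

\begin{lemma}
\label{lem:dom}
For every selection rule and every set $S$ of data sets,
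$\Pr\{\Data\in S\}\le M^m\mu^{\otimes m}(S)$.
\end{lemma}
\begin{proof}
The data can equal $(y^{(1)},\dots,y^{(m)})$ only if $y^{(l)}\in\NE(\xi^{(l)})$ for all $l$. These
events are independent, and the $l$-th has probability $Q(y^{(l)})/\alpha=M\mu(y^{(l)})$.
Now sum over $S$.
\end{proof}

The factor $M^m$ can overwhelm the concentration of any one regression. The next lemma
shows that it cannot overwhelm many of them together.

\begin{lemma}
\label{lem:few}
Let $\Test$ be a fixed, finite, nonempty set of functions from $\{-1,+1\}^n$ to $[-1,1]$,
each depending on at most $K$ coordinates, where $K\ge d$. Call player $j$ \emph{bad} if
\[
\big|\Eh[(x_j-\tanh\phi_j)f]\big|>\tau
\]
for some $f\in\Test$ that does not depend on $x_j$, and \emph{good} otherwise. Let
$\delta\in(0,1)$ and $m\ge4\tau^{-2}\log(2n|\Test|/\delta)$. Under every selection rule, with
probability at least $1-\delta$, there are at most $20K\tau^{-2}\log M$ bad players.
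\end{lemma}
\begin{proof}
Let $t=\lfloor4\tau^{-2}\log M\rfloor+1$. If the conclusion fails, there are more than
$(4K+1)(t-1)$ bad players. Choose a witness $f_j$ for each bad $j$. Draw an arc from $j$ to
every bad player that lies in $B(j)$ or on which $f_j$ depends. Out-degrees are at most
$2K$, so every subgraph has a vertex of total degree at most $4K$, and the graph can be
colored with $4K+1$ colors. Hence there is a set $I$ of $t$ bad players such that no two
share a family and no $f_j$ with $j\in I$ depends on $x_I$.

Now fix any $I$ and $(f_j)_{j\in I}$ with these two properties, and draw the data from
$\mu^{\otimes m}$. Condition on all coordinates outside $I$ in all samples. This fixes
$f_j(x^{(l)})$ and $\phi_j(x^{(l)})$ for $j\in I$. Since no factor of $\mu$ contains two members
of $I$, the $tm$ variables $x_j^{(l)}$ are conditionally independent, with means
$\tanh\phi_j(x^{(l)})$. By Hoeffding's inequality, the probability that all the $f_j$ are
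witnesses is at most $(2e^{-m\tau^2/2})^t$.

There are at most $(n|\Test|)^t$ choices of $I$ and $(f_j)$. By Lemma~\ref{lem:dom} and
$\log M\le t\tau^2/4$, the probability of failure under the actual law of the data is at most
\[
M^m\big(2n|\Test|e^{-m\tau^2/2}\big)^t\le\big(2n|\Test|e^{-m\tau^2/4}\big)^t\le\delta .\qedhere
\]
\end{proof}

We now fix $\Test$. Let $\mathcal G_i$ be the set of functions $g_T$ produced by the recursion
of Step 1 from arbitrary choices $f_0,\dots,f_{T-1}\in\Feat_i$. It does not depend on the data,
it contains $\ph_i$, and $|\mathcal G_i|\le|\Feat_i|^T$. Let $\mathcal B$ consist of the
$[0,1]$-valued functions
\[
\frac{(g-\phi_i)^2}{4\Lambda^2}\quad(g\in\mathcal G_i),\qquad
\mathbf 1[x_{B(i)}=y]\quad(y\in\{-1,+1\}^{B(i)}),
\]
for all players $i$. Let $\Test$ consist of all $(g-\phi_i)/(2\Lambda)$ with $g\in\mathcal G_i$,
and all $\partial_jA_UG$ with $G\in\mathcal B$, $j$ a player and $U$ a set of players.

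All these functions depend on at most $K:=kT+d$ coordinates. Each $G$ gives rise to at
most $K2^K+1$ distinct tests, so $\log|\Test|=O(K\log(nk\lambda/\tau))$. Consequently
Lemma~\ref{lem:few} applies as soon as
\begin{equation}
m\ge(ke^\lambda/\eta)^{O(1)}\log(n/\delta).
\label{eq:m}
\end{equation}

\subsubsection{Recovering the Equilibrium Log-Odds}

The data may avoid some joint actions altogether. The next lemma shows that the actions
of good players nevertheless vary enough.

\begin{lemma}
\label{lem:flip}
If $G\in\mathcal B$ and $U$ is a set of good players, then
$\Eh A_UG\le e^{2\Lambda|U|}\big(\Eh G+|U|\tau\big)$.
\end{lemma}
\begin{proof}
Let $j$ be good and let $G'=A_{U'}G$ for any set $U'$. The function $\partial_jG'$ is a test
that does not depend on $x_j$, and $|\partial_jG'|\le A_jG'$. Therefore
\[
\Eh G'=\Eh A_jG'+\Eh[x_j\partial_jG']
\ge\Eh A_jG'+\Eh[\tanh(\phi_j)\,\partial_jG']-\tau
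\ge(1-\tanh\Lambda)\,\Eh A_jG'-\tau .
\]
Since $1-\tanh\Lambda\ge e^{-2\Lambda}$, we get $\Eh A_jG'\le e^{2\Lambda}(\Eh G'+\tau)$. Add the
members of $U$ one at a time.
\end{proof}

\begin{lemma}
\label{lem:reg}
Let $i$ be good and put $\Delta_i=\ph_i-\phi_i$. For every set $U$ of at most two good
players, $\Eh A_U(\Delta_i^2)\le\eta^2$.
\end{lemma}
\begin{proof}
Round the parameters of each $\tanh$ in \eqref{eq:phi} toward zero, to multiples of
$\tau/k$. Each $\tanh$ changes by at most $\tau$. The coefficients in \eqref{eq:phi} have total
mass at most $\Lambda$, and $\Feat_i$ is closed under negation. We thus obtain
$\widetilde\phi_i\in\Lambda\conv(\Feat_i)$ with $|\widetilde\phi_i-\phi_i|\le\lambda\tau$.

On $[-\Lambda,\Lambda]$, the function $g\mapsto\log2\cosh g-x_ig$ is $2$-Lipschitz and has second
derivative in $[e^{-2\Lambda},1]$. Let $e_t=\ell_i(g_t)-\ell_i(\widetilde\phi_i)$. Convexity, the
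choice of $f_t$ and the upper bound on the second derivative give
\[
e_{t+1}\le\frac{t}{t+2}\,e_t+\frac{8\Lambda^2}{(t+2)^2}.
\]
By induction $e_t\le8\Lambda^2/(t+2)$ for $t\ge1$. Hence
$\ell_i(\ph_i)-\ell_i(\phi_i)\le8\Lambda\tau+2\lambda\tau\le10\Lambda\tau$.

In the other direction, $\Delta_i/(2\Lambda)$ is a test that does not depend on $x_i$, so
\[
\ell_i(\ph_i)-\ell_i(\phi_i)\ge-\Eh[(x_i-\tanh\phi_i)\Delta_i]+\tfrac12e^{-2\Lambda}\,\Eh\Delta_i^2
\ge-2\Lambda\tau+\tfrac12e^{-2\Lambda}\,\Eh\Delta_i^2 .
\]
Thus $\Eh\Delta_i^2\le24\Lambda e^{2\Lambda}\tau$. As $\Lambda\ge3$, the function
$G=\Delta_i^2/(4\Lambda^2)$ satisfies $\Eh G\le2e^{2\Lambda}\tau$. Lemma~\ref{lem:flip} gives
$\Eh A_UG\le4e^{6\Lambda}\tau$, which is the claim.
\end{proof}

A bad player could appear in many regressions, for instance if the selection rule makes
its action nearly constant. Step 2 limits this effect by requiring evidence from both
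ends of an edge. Call $c$ \emph{clean} if all players in $B(c)\cup\{c\}$ are good and no
$\ph_j$ with $j$ bad depends on $x_c$. Each bad player prevents at most $1+d+kT\le2K$ players
from being clean. On the event of Lemma~\ref{lem:few}, the number of players that are not
clean is therefore at most
\begin{equation}
40K^2\tau^{-2}\log M\le(ke^\lambda/\eta)^{O(1)}\log M .
\label{eq:clean}
\end{equation}
Put $s_{ij}=\Eh|\partial_i\partial_jH|=s_{ji}$.

\begin{lemma}
\label{lem:graph}
If $i\ne j$ are good, then $|\sh_{ij}-s_{ij}|\le\Eh|\partial_j\Delta_i|\le\eta$. If $c$ is clean,
then $\Gamma(c)\subseteq B(c)$.
\end{lemma}
\begin{proof}
The first claim follows from $(\partial_j\Delta_i)^2\le A_j(\Delta_i^2)$, the Cauchy--Schwarz
inequality and Lemma~\ref{lem:reg}. For the second, let $j\notin B(c)\cup\{c\}$. If $j$ is bad,
then $\sh_{jc}=0$. If $j$ is good, then $s_{cj}=0$ and so $\sh_{cj}\le\eta$. In both cases
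$j\notin\Gamma(c)$.
\end{proof}

Our first guarantee needs no condition on cycles and no lower bound on the weights. It
holds at every joint action, including those never observed.

\begin{theorem}
\label{thm:odds}
Suppose that Assumption~\ref{ass:sparse} holds, and let $\varepsilon,\delta\in(0,1)$. Run Steps
1--3 with $\eta=\varepsilon\omega/(5d)$, where $\omega=\frac12(2e^{2\Lambda})^{-d}$. There is a
constant $C=e^{O(\lambda k^2)}\varepsilon^{-O(1)}$ with the following property. If
$m\ge C\log(n/\delta)$, then under every selection rule, with probability at least $1-\delta$,
all but at most $C\log M$ players $c$ satisfy
\[
\max_x|\psi_c(x)-\phi_c(x)|\le\varepsilon .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:m} and \eqref{eq:clean}, it suffices to consider a clean player $c$. Apply
Lemma~\ref{lem:flip} to $G=\mathbf 1[x_{B(c)}=y]$ and $U=B(c)$. Since $A_UG=2^{-|B(c)|}$, every
pattern $y$ has empirical frequency at least $2\omega-d\tau\ge\omega$.

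If $j\in B(c)\setminus\Gamma(c)$, then $s_{cj}\le2\eta$ by Lemma~\ref{lem:graph}. The function
$\partial_j\phi_c$ depends only on $x_{B(c)}$, so $|\partial_j\phi_c|\le2\eta/\omega$ everywhere.

Now fix $x$. At each sample that agrees with $x$ on $\Gamma(c)$, the value of $\phi_c$ is within
$4d\eta/\omega$ of $\phi_c(x)$. Since $\Gamma(c)\subseteq B(c)$, these samples form a fraction at
least $\omega$ of the data. The average of $|\Delta_c|$ over them is thus at most $\eta/\omega$, by
Lemma~\ref{lem:reg}. The total error is at most $5d\eta/\omega=\varepsilon$.
\end{proof}

\begin{remark}[Other payoffs and shocks]
\label{rem:general}
Theorem~\ref{thm:odds} extends, with different constants, to any binary-action graphical
game with in- and out-degree at most $k$ whose payoff functions are drawn independently
across players. Suppose that at every joint action, each player is best responding with
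probability at least $p_0>0$. Then $Q$ is again a product over families, and $\phi_i$ is a sum
of at most $k+1$ functions of at most $k$ coordinates, each bounded by $\log(1/p_0)$. Take
$\Feat_i$ to be the signed monomials of degree at most $k$ that avoid $x_i$, and take
$\Lambda=3+(k+1)2^k\log(1/p_0)$. Then $\phi_i\in\Lambda\conv(\Feat_i)$, and the proofs above apply
unchanged. The running time becomes $O(n^{k+1}m)$.
\end{remark}

\subsubsection{Recovering the Network and the Equilibria}

Around a regular player, different families do not interfere with each other.

\begin{lemma}
\label{lem:tree}
Let $c$ be regular, and let two distinct players $i,j\in B(c)\cup\{c\}$ belong to a family
$F_v$. Then $c\in F_v$, and no family with a different head contains both $i$ and $j$.
\end{lemma}
\begin{proof}
The players $i$ and $j$ are within distance two of $c$. So every family containing one of them
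has its head in the ball of radius three around $c$. Form a bipartite graph with a player
node and a family node for each member of this ball, joining player $u$ to family $v$ when
$u\in F_v$. Contracting the edge between player $v$ and family $v$, for every $v$, gives the
tree induced on the ball. Hence the bipartite graph is a tree.

In it, the player nodes $i$, $j$ and $c$ are pairwise at distance at most two. In a tree, two
nodes have at most one common neighbor, and three nodes at pairwise distance two have a
common neighbor. These two facts give the claim.
\end{proof}

Within a family, two parents interact more weakly with each other than with the head.
Their interaction also reveals the head's threshold.

\begin{lemma}
\label{lem:family}
Let $a\ne j$ be parents of $v$, and put $J_b(x)=\partial_a\partial_j\log\cosh(w_v\cdot x-b)$. Under
Assumptions~\ref{ass:sparse} and~\ref{ass:beta}, for every $x$,
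\begin{equation}
\beta^2e^{-2\lambda}\le|J_{b_v}(x)|\le|w_{vj}|\tanh\lambda .
\label{eq:weak}
\end{equation}
If $z$ is a third parent of $v$ and $b,b'\in[-\lambda,\lambda]$, then for every $x$,
\begin{equation}
A_z|J_b-J_{b'}|(x)\ge\beta^3e^{-8\lambda}|b-b'| .
\label{eq:inverse}
\end{equation}
\end{lemma}
\begin{proof}
Write $p=w_{va}$, $q=w_{vj}$ and $t=w_v\cdot x-px_a-qx_j$. Then
\[
J_b=\frac14\int_{-q}^{q}\int_{-p}^{p}\sech^2(t-b+r+s)\,dr\,ds .
\]
For $b=b_v$ the argument lies in $[-\lambda,\lambda]$, where $\sech^2\ge e^{-2\lambda}$. The inner
integral has magnitude at most $2\tanh|p|$. This proves \eqref{eq:weak}.

For \eqref{eq:inverse}, the identity $2\cosh(r+s)\cosh(r-s)=\cosh2r+\cosh2s$ gives
\[
J_b=\frac14\log\frac{y+\cosh2(p+q)}{y+\cosh2(p-q)},\qquad y=\cosh2(t-b)\in[1,e^{4\lambda}].
\]
On this interval the derivative in $y$ has constant sign, and its magnitude is
\[
\frac{|\sinh2p\,\sinh2q|}{2\,(y+\cosh2(p+q))\,(y+\cosh2(p-q))}\ge\tfrac12\beta^2e^{-8\lambda}.
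\]
Replacing $b$ by $b'$ changes $y$ by $2|\sinh(2t-b-b')\sinh(b-b')|$ in absolute value. Flipping
$x_z$ changes $2t$ by at least $4\beta$, so $|2t-b-b'|\ge2\beta$ for at least one value of $x_z$. For
that value, $|J_b-J_{b'}|\ge2\beta^3e^{-8\lambda}|b-b'|$. Averaging over $x_z$ gives
\eqref{eq:inverse}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:network}
Suppose that Assumptions~\ref{ass:sparse} and~\ref{ass:beta} hold, and let
$\varepsilon,\delta\in(0,1)$. Run Steps 1, 2 and 4 with $\eta=\varepsilon\beta^3e^{-8\lambda}/(4k)$. There
is a constant $C=(ke^\lambda/(\beta\varepsilon))^{O(1)}$ with the following property. If
$m\ge C\log(n/\delta)$, then under every selection rule, with probability at least $1-\delta$, all
but at most $C\log M$ of the regular players $c$ satisfy
\begin{equation}
\widehat\Nh(c)=\Nh(c)\qquad\text{and}\qquad
\|\widehat w_c-w_c\|_1+|\widehat b_c-b_c|\le\varepsilon .
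\label{eq:recovered}
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:m} and \eqref{eq:clean}, it suffices to prove \eqref{eq:recovered} for a player $c$
that is regular and clean.

\emph{The families.} Let $i\ne j$ lie in $B(c)\cup\{c\}$. Both are good. If they share no family,
then $s_{ij}=0$, and they are not adjacent in $\Gamma$. Otherwise, by Lemma~\ref{lem:tree}, they
share exactly one family $F_v$, and $c\in F_v$. Only the $v$-th term of $H$ then contributes to
$\partial_i\partial_jH$, so
\begin{equation}
\partial_i\partial_jH=
\begin{cases}
w_{vj}&\text{if }i=v,\\
-\partial_i\partial_j\log\cosh h_v&\text{if }i,j\in\Nh(v).
\end{cases}
\label{eq:pairs}
\end{equation}
By \eqref{eq:weak}, in both cases $s_{ij}\ge\beta^2e^{-2\lambda}>2\eta$. Lemma~\ref{lem:graph} shows that
$i$ and $j$ are adjacent in $\Gamma$. It also gives $\Gamma(c)\subseteq B(c)$. Hence the sets formed in
Step 4 are exactly the families that contain $c$.

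\emph{The direction.} Consider such a family $F_v$ with $|F_v|\ge4$, and compute the scores with
$s$ in place of $\sh$. By \eqref{eq:pairs}, the head scores $\sum_j|w_{vj}|$. By \eqref{eq:weak}, a
parent $a$ scores at most $|w_{va}|+\tanh(\lambda)\sum_{j\ne a}|w_{vj}|$. The head therefore leads by
at least $2\beta(1-\tanh\lambda)\ge2\beta e^{-2\lambda}$. Using $\sh$ changes each score by at most
$k\eta<\beta e^{-2\lambda}$, so the head remains the unique maximizer. It follows that $F_c$ is the only
set accepted for $c$, and $\widehat\Nh(c)=\Nh(c)$.

\emph{The weights.} For $j\in\Nh(c)$, equation \eqref{eq:pairs} says that $\partial_j\phi_c$ is the
constant $w_{cj}$. By Lemma~\ref{lem:graph}, $\|\widehat w_c-w_c\|_1\le k\eta\le\varepsilon/4$.

\emph{The threshold.} Let $a,j,z$ be the parents chosen in Step 4, and define $J_b$ as in
Lemma~\ref{lem:family} with $v=c$. Then $\partial_j\phi_a=-J_{b_c}$. Lemma~\ref{lem:reg} with
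$U=\{j,z\}$ gives $\Eh A_z|\partial_j\Delta_a|\le\eta$. Since $\log\cosh$ is $1$-Lipschitz, replacing $w_c$
by $\widehat w_c$ changes $J_b$ by at most $k\eta$. So $R(b)$ is within $(k+1)\eta$ of
\[
R_0(b)=\Eh A_z|J_b-J_{b_c}| .
\]
Some grid point has $R_0\le\eta$. Hence $R_0(\widehat b_c)\le(2k+3)\eta\le3k\eta$, and
\eqref{eq:inverse} gives
\[
|\widehat b_c-b_c|\le3k\eta\,e^{8\lambda}\beta^{-3}=3\varepsilon/4 .\qedhere
\]
\end{proof}

Because payoffs are recovered at all joint actions, we can compare the equilibria of the
true and the learned game in both directions.

\begin{corollary}
\label{cor:psne}
On the event of Theorem~\ref{thm:network}, let $r$ be $\lfloor C\log M\rfloor$ plus the number of
players that are not regular. Apply any common shock, possibly zero, to the true game and to
the learned game. At every PSNE of either game, all but at most $r$ players gain at most
$2\varepsilon$ by deviating in the other game. If $r=0$ and $|h_i(x)|>\varepsilon$ for all $i$ and $x$, then
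the two unperturbed games have the same PSNE set.
\end{corollary}
\begin{proof}
For a player satisfying \eqref{eq:recovered}, the two payoffs differ by at most $\varepsilon$ at every
joint action. A nonnegative payoff in one game is thus at least $-\varepsilon$ in the other, and
deviating negates it. Under the last hypothesis, the two payoffs always have the same sign.
\end{proof}

\begin{remark}[Players who do not best respond]
Suppose that each recorded joint action may contain up to $s$ adversarially chosen players who
are not best responding. Each of them multiplies a factor of \eqref{eq:Q} by at most
$e^{2\lambda}$. Lemma~\ref{lem:dom} therefore holds with $M(1+ne^{2\lambda})^s$ in place of $M$, and so
do Theorems~\ref{thm:odds} and~\ref{thm:network}.
\end{remark}

\subsubsection{The Loss of \texorpdfstring{$\log M$}{log M} Players Is Necessary}

We use two published results.
\begin{enumerate}
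\item[(A)] Let $\mathcal S$ be a random nonempty subset of a finite set. A distribution $P$ is the law
of some randomized selection from $\mathcal S$ if and only if $P(E)\ge\Pr\{\mathcal S\subseteq E\}$ for
all subsets $E$ (Artstein \cite{artstein83}).
\item[(B)] There are directed graphs whose underlying graph has arbitrarily large girth, and
whose \emph{dichromatic number} is arbitrarily large. The dichromatic number is the least number
of parts in a partition of the vertices into sets that induce no directed cycle (Harutyunyan
and Mohar \cite{harutyunyan12}).
\end{enumerate}

Take a graph from (B) with girth at least eight and dichromatic number at least four. Let $D$
be a minimal induced subgraph with dichromatic number at least four. Then $D$ is strongly
connected, because every directed cycle lies within a strong component. Every vertex of $D$ has
at least three parents. Otherwise we could partition the remaining vertices into three acyclic
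parts and add the vertex to a part that contains none of its parents.

Our gadget consists of five disjoint copies of $D$, with unit weights and zero thresholds, and
one more player $v$. Choose a player $u_s$ in the $s$-th copy, and define three versions of the
gadget by
\[
h_v^{0}=x_{u_1}+x_{u_2}+2x_{u_3},\qquad h_v^{1}=h_v^0+\beta x_{u_4},\qquad
h_v^{2}=h_v^0+\beta x_{u_5}.
\]

\begin{lemma}
\label{lem:gadget}
For some $\beta\in(0,1]$, versions $1$ and $2$ have selection rules that generate the same
distribution of joint actions.
\end{lemma}
\begin{proof}
All weights are nonnegative, so equilibria always exist. Call two joint actions \emph{linked}
if, in version $0$, they are simultaneously equilibria with positive probability.

Suppose that $x$ equals $+1$ on a nonempty set $U$, that each member of $U$ has a parent in $U$,
and that $y$ is obtained from $x$ by flipping $U$. We claim that $x$ and $y$ are linked. For $i\in U$
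we have $h_i(x)>h_i(y)$, so $-h_i(x)<\xi_i<-h_i(y)$ has positive probability. For $i\notin U$, a large
shock of sign $x_i$ makes $x_i$ dominant. The claim follows by independence.

Next we show that every $x$ is joined to the all-ones action by a chain of links. Each copy of
$D$ contains a directed cycle on which $x$ is constant. Flipping these cycles where necessary,
we may assume that each copy has a directed cycle of $+1$'s. Let $U$ be the set of players that
can be reached from these cycles along directed paths of $+1$'s. Each member of $U$ has a parent
in $U$. Every player can be reached from the cycles by some directed path. So if $U$ is not
everything, some $i\notin U$ has a parent in $U$, and then $x_i=-1$. Flip $U$ to $-1$, and then flip
$U\cup\{i\}$ to $+1$. Both moves are links, and together they change only $x_i$. Repeating this
reaches the all-ones action.

Let $P$ be the law of a uniformly chosen equilibrium in version $0$. Every nonempty proper set
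$E$ of joint actions has a link to its complement. Therefore
\[
P(E)>\Pr\{\NE(\xi)\subseteq E\}
\]
in version $0$. Passing to version $1$ or $2$ changes $\NE(\xi)$ only if $\xi_v$ is within $\beta$ of one
of finitely many points, which has probability $O(\beta)$. For small $\beta$, these finitely many
inequalities thus hold in both versions. By (A), both can generate $P$.
\end{proof}

\begin{theorem}
\label{thm:lower}
There are absolute constants $k,\lambda,\beta$ and $C_0$ such that, for all integers $r\ge1$ and
$n\ge C_0r$, there are two $n$-player games with the following properties.
\begin{enumerate}
\item Both satisfy Assumptions~\ref{ass:sparse} and~\ref{ass:beta}, have nonnegative weights, have
only regular players, and have $\log M\le C_0r$.
\item Under suitable selection rules, they generate the same law of $\Data$ for every $m$.
\item There are $r$ players whose parent sets differ in the two games. At some PSNE of the first
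unperturbed game, each of them gains $2\beta$ by deviating in the second.
\end{enumerate}
Consequently, for any sample size, every estimator gets at least $r/2$ parent sets wrong with
probability at least $1/2$ on one of the two games.
\end{theorem}
\begin{proof}
Take $r$ disjoint gadgets, all in version $1$ for the first game and all in version $2$ for the
second. Add a sufficiently large constant number of further copies of $D$ to both. Call these
the core players. There are at most $C_0r$ of them for a suitable $C_0$. The union of the two
networks has girth at least eight, and we measure distances in this union.

Add the remaining players one at a time, identically in both games. Each gets threshold zero
and three parents of weight one. The parents are chosen at pairwise distance at least six, among
the existing players that have been chosen fewer than six times. At least half of the existing
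players are always eligible. Degrees, and hence balls of radius five, are bounded by a constant
that depends only on $D$. The choice is therefore possible if enough copies of $D$ were added.
Every new cycle has length at least eight, so all players are regular. Degrees and parameters
are bounded by absolute constants.

The core actions and the shocks almost surely determine the other actions, in the same way in
both games. Hence $M\le2^{C_0r}$. Use the rules of Lemma~\ref{lem:gadget} independently in each
gadget and each sample, and use a common rule in the further copies of $D$. This proves the
second property.

For the third, set copies $1$, $2$ and $4$ of each gadget to $+1$, set copies $3$ and $5$ to $-1$, and set
$x_v=+1$. Set the further copies of $D$ to $+1$, and let the added players best respond in order.
This is a PSNE of the first game, and $h_v^2=-\beta$ in every gadget.

Finally, any output has at least $r/2$ wrong parent sets for one of the two games, and the law of
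the output is the same under both.
\end{proof}

\section{Random Networks}
\label{sec:random}

The experiments in \cite{ghoshal16} give each player $k$ random parents of weight $-1$. In place
of simulations, we analyze a regular version of this ensemble with arbitrary weights.

Fix $k\ge3$ and constants $0<\beta\le1\le\bar w$. Give each player $i$ arbitrary numbers
$a_{i1},\dots,a_{ik}$ with $\beta\le|a_{is}|\le\bar w$, and a threshold with $|b_i|\le\bar w$. Then draw
independent uniform permutations $\pi_1,\dots,\pi_k$ of the players, and put
\[
h_i(x)=\sum_{s=1}^ka_{is}\,x_{\pi_s(i)}-b_i .
\]
We condition on $i,\pi_1(i),\dots,\pi_k(i)$ being distinct for every $i$. Both assumptions then hold,
with $\lambda=(k+1)\bar w$. Constants in this section may depend on $k$, $\beta$ and $\bar w$.

The conditioning event has probability tending to $e^{-k(k+1)/2}$ \cite{erdos46}. Any statement
that holds with probability $1-o(1)$ without the conditioning therefore also holds with it. We
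work without it, still defining $\NE(\xi)$ by \eqref{eq:ne}, so that \eqref{eq:Q} remains valid.
Write $\E_\pi$ for expectation over the permutations, and put $Z_2=\E_\xi|\NE(\xi)|^2$.

\begin{lemma}
\label{lem:moments}
We have $\E_\pi Z\le(n+1)^{2k+2}$, $\E_\pi Z_2\le(n+1)^{4k+4}$ and
$\E_\pi Z=\Omega(n^{-(k+1)/2})$.
\end{lemma}
\begin{proof}
Both $Z$ and $Z_2$ have the form
\[
\sum_{x\in\Sigma^n}\prod_ip_i\big(x_i\mid x_{\pi_1(i)},\dots,x_{\pi_k(i)}\big)
\]
for probability kernels $p_i$. For $Z$, the alphabet is $\Sigma=\{-1,+1\}$, and $p_i$ is the law of $i$'s
best response. For $Z_2$, the alphabet is $\{-1,+1\}^2$, and $p_i$ is the joint law of $i$'s best
responses to two joint actions under the same shock.

\emph{Upper bounds.} Fix $x$ with empirical distribution $\nu$. The $k$ strings $(x_{\pi_s(i)})_i$ are
independent, and each is uniform on the set of strings with empirical distribution $\nu$. That set
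has $\nu^{\otimes n}$-probability at least $(n+1)^{-|\Sigma|}$ \cite[Section 11.1]{cover06}. So the law of
each string is at most $(n+1)^{|\Sigma|}\nu^{\otimes n}$. The expected term of $x$ is thus at most
$(n+1)^{k|\Sigma|}\prod_ip_i^\nu(x_i)$, where $p_i^\nu$ is the probability distribution obtained by feeding
$p_i$ independent inputs from $\nu$. For each $\nu$, these products sum to at most one. There are at most
$(n+1)^{|\Sigma|}$ choices of $\nu$, which proves both upper bounds.

\emph{Lower bound.} Take $\Sigma=\{-1,+1\}$. All values of $p_i$ lie in $[\kappa,1-\kappa]$, where
$\kappa=1/(1+e^{2\lambda})$. Independently for each $i$, let $Y_i$ consist of $k$ independent signs, each
positive with probability $\theta$, and draw $X_i$ from $p_i(\cdot\mid Y_i)$. Let $N_0$ count the positive
$X_i$, and let $N_s$ count the positive $s$-th coordinates of the $Y_i$. By the intermediate value
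theorem we can choose $\theta\in[\kappa,1-\kappa]$ such that $\E N_0=\theta n$. Since
$\binom nN^{-1}\ge\theta^N(1-\theta)^{n-N}$ for every $N$,
\[
\E_\pi Z\ge\Pr\{N_0=N_1=\dots=N_k\}.
\]

Every value of $(X_i,Y_i)$ has probability at least $\rho=\kappa^{k+1}$. We may therefore generate it by
tossing a coin with success probability $\rho$, drawing it uniformly from $\{-1,+1\}^{k+1}$ on success,
and drawing it from a suitable residual law on failure. Condition on the coins and on the vectors
drawn after failures. Then $N_0,\dots,N_k$ are independent shifts of
$\mathrm{Binomial}(L,\frac12)$, where $L$ is the number of successes.

The conditional mean of each $N_s$ has expectation $\theta n$ and variance at most $n/4$. By
Chebyshev's inequality, for large $n$, with probability at least $\frac12$ all these means are within
$\sqrt{(k+1)n}$ of $\theta n$ and $L\ge\rho n/2$. In that case each $N_s$ equals $\lfloor\theta n\rfloor$ with
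conditional probability $\Omega(n^{-1/2})$, by the de Moivre--Laplace local limit theorem. This
proves the lower bound.
\end{proof}

\begin{theorem}
\label{thm:random}
With probability $1-o(1)$ over the random network, all but $O(\log n)$ players are regular and
$\log M=O(\sqrt{n\log n})$. If all weights are positive, then $\log M=O(\log n)$ with probability
$1-o(1)$.

Hence, for fixed $\varepsilon$, on such a network and under every selection rule, $O(\log(n/\delta))$ samples
give \eqref{eq:recovered} for all but $O(\sqrt{n\log n})$ players with probability at least $1-\delta$.
For positive weights, the number of exceptions is $O(\log n)$.
\end{theorem}
\begin{proof}
A player that is not regular lies within distance three of a cycle of length at most seven. The
expected number of cycles of length $\ell\le7$ is at most $(2kn/(n-\ell))^\ell=O(1)$. Degrees are
bounded, so Markov's inequality gives the first claim.

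For positive weights $M=Z$. Lemma~\ref{lem:moments} and Markov's inequality then give
$\log M=O(\log n)$.

For general weights, the Cauchy--Schwarz inequality gives $Z^2\le\alpha Z_2$, so $M\le Z_2/Z$. By
Markov's inequality, $Z_2\le n^{O(1)}$ with probability $1-o(1)$. It remains to bound $Z$ from below.
Since $Z^2\le Z_2$, the Paley--Zygmund inequality and Lemma~\ref{lem:moments} give
\begin{equation}
\Pr\nolimits_\pi\{Z\ge\tfrac12\E_\pi Z\}\ge\frac{(\E_\pi Z)^2}{4\,\E_\pi Z_2}\ge n^{-O(1)} .
\label{eq:pz}
\end{equation}
Swapping two values of one permutation changes two factors in each term of $Z$. It therefore
changes $\log Z$ by at most $\gamma=2\log(1+e^{2\lambda})$. Reveal the $kn$ values of the permutations one
at a time. Azuma's inequality, as in \cite{maurey79}, gives
\[
\Pr\nolimits_\pi\{|\log Z-\E_\pi\log Z|\ge t\}\le2e^{-t^2/(2kn\gamma^2)} .
\]
Comparing the upper tail with \eqref{eq:pz} shows that $\E_\pi\log Z\ge-O(\sqrt{n\log n})$. The lower
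tail then gives $\log Z\ge-O(\sqrt{n\log n})$ with probability $1-o(1)$. The recovery claims follow from
Theorem~\ref{thm:network}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In a bounded-degree linear influence game with bounded parameters and independent logistic
shocks, an arbitrary selection rule can distort what is learned about only $O(\log M)$ players.
When the nonzero weights are bounded below, logarithmically many samples reveal the parents and
the payoffs of all other regular players. The order $\log M$ cannot be improved in general.

Several questions remain. Our constants are far from sharp, and the exponent of the running time
grows with $k$. We do not know whether $\log M=O(\log n)$ on random networks with weights of both
signs. Theorem~\ref{thm:odds} applies to networks with many short cycles, but we do not know when
the log-odds determine the arcs of such networks. Finally, it would be useful to allow correlated
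shocks, and to recover the arcs when the law of the shocks is unknown.

\begin{thebibliography}{99}

\bibitem{aracena08} J.~Aracena. Maximum number of fixed points in regulatory Boolean networks.
\emph{Bulletin of Mathematical Biology}, 70, 2008.

\bibitem{artstein83} Z.~Artstein. Distributions of random sets and random selections.
\emph{Israel Journal of Mathematics}, 46, 1983.

\bibitem{beresteanu11} A.~Beresteanu, I.~Molchanov and F.~Molinari. Sharp identification regions in
models with convex moment predictions. \emph{Econometrica}, 79, 2011.

\bibitem{besag74} J.~Besag. Spatial interaction and the statistical analysis of lattice systems.
\emph{Journal of the Royal Statistical Society B}, 36, 1974.

\bibitem{bresnahan91} T.~Bresnahan and P.~Reiss. Empirical models of discrete games.
\emph{Journal of Econometrics}, 48, 1991.

\bibitem{ciliberto09} F.~Ciliberto and E.~Tamer. Market structure and multiple equilibria in airline
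markets. \emph{Econometrica}, 77, 2009.

\bibitem{cover06} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}, second edition.
Wiley, 2006.

\bibitem{depaula13} \'A.~de Paula. Econometric analysis of games with multiple equilibria.
\emph{Annual Review of Economics}, 5, 2013.

\bibitem{epstein16} L.~Epstein, H.~Kaido and K.~Seo. Robust confidence regions for incomplete models.
\emph{Econometrica}, 84, 2016.

\bibitem{erdos46} P.~Erd\H{o}s and I.~Kaplansky. The asymptotic number of Latin rectangles.
\emph{American Journal of Mathematics}, 68, 1946.

\bibitem{galichon11} A.~Galichon and M.~Henry. Set identification in models with multiple equilibria.
\emph{Review of Economic Studies}, 78, 2011.

\bibitem{ghoshal16} A.~Ghoshal and J.~Honorio. From behavior to sparse graphical games: Efficient
recovery of equilibria. arXiv:1607.02959, 2016.

\bibitem{ghoshal17} A.~Ghoshal and J.~Honorio. Learning graphical games from behavioral data:
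Sufficient and necessary conditions. \emph{AISTATS}, 2017. arXiv:1703.01218.

\bibitem{ghoshal18} A.~Ghoshal and J.~Honorio. Learning sparse polymatrix games in polynomial time and
sample complexity. \emph{AISTATS}, 2018. arXiv:1706.05648.

\bibitem{harutyunyan12} A.~Harutyunyan and B.~Mohar. Two results on the digraph chromatic number.
\emph{Discrete Mathematics}, 312, 2012.

\bibitem{honorio16} J.~Honorio. On the sample complexity of learning graphical games.
arXiv:1601.07243, 2016.

\bibitem{honorio15} J.~Honorio and L.~Ortiz. Learning the structure and parameters of large-population
graphical games from behavioral data. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{irfan14} M.~Irfan and L.~Ortiz. On influence, stable behavior, and the most influential
individuals in networks: A game-theoretic approach. \emph{Artificial Intelligence}, 215, 2014.

\bibitem{jaggi13} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization.
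\emph{ICML}, 2013.

\bibitem{kaido24} H.~Kaido and F.~Molinari. Information based inference in models with set-valued
predictions and misspecification. arXiv:2401.11046, 2024.

\bibitem{kearns01} M.~Kearns, M.~Littman and S.~Singh. Graphical models for game theory.
\emph{UAI}, 2001.

\bibitem{klivans17} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights.
\emph{FOCS}, 2017.

\bibitem{koh22} P.~Koh. Estimating discrete games of complete information: Bringing logit back in the
game. Preprint, 2022.

\bibitem{maurey79} B.~Maurey. Construction de suites sym\'etriques.
\emph{Comptes Rendus de l'Acad\'emie des Sciences}, 288, 1979.

\bibitem{meir19} O.~Meir and A.~Wigderson. Prediction from partial information and hindsight, with
application to circuit lower bounds. \emph{Computational Complexity}, 28, 2019.

\bibitem{menzel16} K.~Menzel. Inference for games with many players.
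\emph{Review of Economic Studies}, 83, 2016.

\bibitem{ravikumar10} P.~Ravikumar, M.~Wainwright and J.~Lafferty. High-dimensional Ising model
selection using $\ell_1$-regularized logistic regression. \emph{Annals of Statistics}, 38, 2010.

\bibitem{tamer03} E.~Tamer. Incomplete simultaneous discrete response model with multiple equilibria.
\emph{Review of Economic Studies}, 70, 2003.

\bibitem{wu19} S.~Wu, S.~Sanghavi and A.~Dimakis. Sparse logistic regression learns all discrete
pairwise graphical models. \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
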